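\documentclass[11pt]{amsart}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{fact}{Fact}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\Real}{\mathbf{R}}
\newcommand{\Rn}{\mathbf{R}^n}

\title{A comparison proof of the geometric Hopf--Cole transformation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof of Léger's theorem that a Hopf--Cole transformation
turns the Euler--Lagrange equations of a controlled gradient flow into two
uncoupled gradient flows. The proof compares an extremal with a gradient
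line that has the same momentum, and concludes by uniqueness for ordinary
differential equations. It does not use the hypothesis on the Hessian of
the potential.
\end{abstract}

\maketitle

\section{Introduction}
This note simplifies the proof of the main theorem of Léger~\cite{leger},
a finite-dimensional counterpart of the Hopf--Cole transformation for
Schrödinger bridges. The theorem concerns the cheapest way to steer the
gradient flow of a potential $V$ between two points of a Riemannian
manifold. If the inverse metric and $\nabla V$ are affine in a chart, it
provides a change of variables that reduces the Euler--Lagrange equations
to $\dot\eta=\nabla V(\eta)$ and $\dot\eta^*=-\nabla V(\eta^*)$.

Our starting point is that a gradient line $\eta$ is itself an extremal of
the control problem, and that the Hopf--Cole relation between an extremal
$q$ and $\eta$ says only that \emph{these two extremals have the same
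momentum}. The momentum obeys a differential equation in which the position
does not appear. So if the relation holds at one time, it holds at all
times. Changing the sign of $V$ takes care of $\eta^*$.

The classical transformation is named after Hopf and Cole~\cite{hopf,cole};
for Schrödinger bridges we refer to~\cite{leonard,cgp}. The proof
in~\cite{leger} consists of two computations. The first obtains the momentum
equation by expanding, symmetrizing and recombining Christoffel symbols. The
second differentiates the transformation, substitutes it into that equation,
exhibits a cancellation and inverts the Hessian of $V$. Léger and
Li~\cite[Lemmas~1 and~4]{legerli} later treated general potentials, again by
differentiating the transformation and inverting Hessians. Here the first
computation shrinks to one line and the second disappears. The ingredients
we use are known, and we reprove them. The symmetry $V\to-V$ and the momentum
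equation are Propositions~1 and~2 of~\cite{leger}, and the latter is a
Riccati equation of the kind attached to affine diffusions~\cite{dfs}. That
gradient lines are extremals is familiar from Freidlin--Wentzell
theory~\cite[Chapter~4]{fw} and is central to the work of Gentil, Léonard
and Ripani~\cite[Section~2.2]{glr}. What we add is the comparison of the two
extremals, which we have not seen used for this theorem.

Section~\ref{sec:background} recalls the variational problems and
Section~\ref{sec:viewpoint} identifies gradient lines as extremals. The
theorem is stated and proved in Section~\ref{sec:hopfcole}.

\section{Background} \label{sec:background}
\subsection{The control problem and the mechanics problem}
Let $(M,g)$ be a smooth Riemannian manifold and $V\colon M\to\Real$ a smooth
function. As in~\cite[Section~4]{leger} we fix a global chart, and so regard
$M$ as an open subset of $\Rn$. Repeated indices are summed, $(g^{jk})$ is
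the inverse of $(g_{jk})$, and
\[
DV=(\partial_iV)_i\colon M\to\Rn, \qquad (\nabla V)^j=g^{jk}\partial_kV .
\]
The two problems of~\cite{leger} are posed on paths $q$ with fixed endpoints:
\begin{align}
&\text{minimize } \int_0^1\tfrac12\abs{b}^2\,dt
&&\text{where } \dot q=b-\nabla V(q), \tag{oc}\label{eq:oc}\\
&\text{minimize } \int_0^1\tfrac12\abs{v}^2+\tfrac12\abs{\nabla V(q)}^2\,dt
&&\text{where } \dot q=v. \tag{m}\label{eq:m}
\end{align}
The control and the velocity are related by $b=v+\nabla V(q)$, so the
Lagrangian of~\eqref{eq:oc} is
\[
L_V(q,v)=\tfrac12\abs{v+\nabla V(q)}^2 .
\]
A smooth path, defined on any time interval, is an \emph{extremal} of a
Lagrangian if on each compact subinterval it is a critical point of the
action among paths with the same endpoints.

\begin{fact} \label{fact:same}
The Lagrangians $L_V$, $L_{-V}$ and that of~\eqref{eq:m} have the same
extremals.
\end{fact}
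\begin{proof}
The three actions differ by boundary terms, since
\[
L_{\pm V}(q,\dot q)=\tfrac12\abs{\dot q}^2+\tfrac12\abs{\nabla V(q)}^2
\pm\tfrac{d}{dt}V(q). \qedhere
\]
\end{proof}

From now on we speak of extremals without naming the Lagrangian.

\subsection{Euler--Lagrange equations}
We use two textbook results. First, extremals are the solutions of
$\frac{d}{dt}\,\partial L_V/\partial v^i=\partial L_V/\partial q^i$
\cite[\S12]{arnold}. Second, a smooth ordinary differential equation has a
local solution through every point, and two solutions on an interval that
agree at one time are equal.

In~\cite{leger} the Euler--Lagrange equations of~\eqref{eq:oc} are written
with the covariant derivative $D_t$ along $q$:
\begin{equation} \label{eq:el}
\dot q=b-\nabla V(q), \qquad D_tb=\nabla_b(\nabla V).
\end{equation}
This system describes the same paths. Indeed, by integration by parts and
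symmetry of the Hessian, the first variation of $\int L_V\,dt$ along a field
$\xi$ vanishing at the endpoints is
\[
\int g\big(b,\,D_t\xi+\nabla_\xi(\nabla V)\big)\,dt
=\int g\big(\nabla_b(\nabla V)-D_tb,\,\xi\big)\,dt .
\]
By Fact~\ref{fact:same}, the substitution $v=b-\nabla V(q)$
turns~\eqref{eq:el} into the Euler--Lagrange equations of~\eqref{eq:m},
which are Newton's equations
\begin{equation} \label{eq:newton}
\dot q=v, \qquad D_tv=\nabla\big(\tfrac12\abs{\nabla V}^2\big).
\end{equation}
These covariant forms serve only to match our statement with that
of~\cite{leger}; we do not compute with them.

\section{Gradient lines as extremals} \label{sec:viewpoint}
The \emph{momentum} of a path $q$ is the $\Rn$-valued function $\phi$ given by
\[
\phi_i=\frac{\partial L_V}{\partial v^i}(q,\dot q)
=g_{ij}(q)\,b^j=g_{ij}(q)\,\dot q^j+\partial_iV(q).
\]
Thanks to the chart, momenta at different points of $M$ can be compared.

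\begin{prop} \label{prop:lines}
Every solution of $\dot\eta=\nabla V(\eta)$ is an extremal, and its momentum
is $2DV(\eta)$.
\end{prop}
\begin{proof}
The nonnegative Lagrangian $L_{-V}$ vanishes along $\eta$, so $\eta$
minimizes its action and is an extremal. The momentum is as stated because
$g_{ij}(\eta)\,\dot\eta^j=\partial_iV(\eta)$.
\end{proof}

\section{Hopf--Cole transformation} \label{sec:hopfcole}
\subsection{Statement of the theorem}
The two structural hypotheses of~\cite{leger} are as follows.

\begin{assumption} \label{as:metric}
All the functions $\partial_ig^{jk}$ are constant on $M$.
\end{assumption}

\begin{assumption} \label{as:potential}
All the functions $\partial_i(\nabla V)^j=\partial_i(g^{jk}\partial_kV)$ are
constant on $M$.
\end{assumption}

When $DV$ is injective, Léger's transformation
$T\colon(q,b)\mapsto(\eta,\eta^*)$ is defined by
\begin{equation} \label{eq:hc}
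\left\{
\begin{alignedat}{2}
2\,\partial_iV(\eta)&=g_{ij}(q)\,b^j
&&=g_{ij}(q)\,v^j+\partial_iV(q),\\
-2\,\partial_iV(\eta^*)&=g_{ij}(q)\,b^j-2\,\partial_iV(q)
&&=g_{ij}(q)\,v^j-\partial_iV(q),
\end{alignedat}
\right.
\end{equation}
where $v=b-\nabla V(q)$. Its domain $\Omega$ is the set of $(q,b)\in TM$ for
which these equations have a solution in $M\times M$. They can be rearranged
as
\begin{equation} \label{eq:inverse}
DV(q)=DV(\eta)+DV(\eta^*), \qquad b^j=2\,g^{jk}(q)\,\partial_kV(\eta),
\end{equation}
so $T$ is injective. If $DV$ is a bijection onto $\Rn$, then $\Omega=TM$ and
$T$ is a bijection onto $M\times M$.

\begin{theorem}[{Léger~\cite[Theorem~1]{leger}}] \label{th:main}
Let Assumptions~\textup{\ref{as:metric}} and~\textup{\ref{as:potential}} hold
and let $DV$ be injective. A path $(q,b)$ in $\Omega$ solves the
Euler--Lagrange equations~\eqref{eq:el} of~\eqref{eq:oc} if and only if
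$(\eta,\eta^*)=T(q,b)$ solves
\begin{equation} \label{eq:flows}
\dot\eta=\nabla V(\eta), \qquad \dot\eta^*=-\nabla V(\eta^*).
\end{equation}
In the variables $(q,v)$, the same holds for the Euler--Lagrange
equations~\eqref{eq:newton} of~\eqref{eq:m}.
\end{theorem}

The statement in~\cite{leger} assumes that $DV$ is invertible and that the
matrix $D^2V=(\partial^2_{ij}V)$ is everywhere injective, so it is contained
in Theorem~\ref{th:main}. The two assumptions enter our proof only through
the next proposition. Both results are proved in Section~\ref{sec:proofs}.

\begin{prop} \label{prop:momentum}
Under Assumptions~\textup{\ref{as:metric}} and~\textup{\ref{as:potential}},
two extremals on the same interval whose momenta agree at one time have the
same momentum at all times.
\end{prop}

\begin{example}
Take $M=(0,\infty)$, $g^{11}=4q$ and $V=-\frac\gamma2\ln q$ with $\gamma>0$.
These are the Wasserstein metric and, up to an additive constant, the entropy
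$\gamma\int\rho\ln\rho$ on centered Gaussians of variance $q$. Here
$\nabla V=-2\gamma$, both assumptions hold, and $DV$ is injective but not
onto $\Real$. The first relation in~\eqref{eq:inverse} reads
$1/q=1/\eta+1/\eta^*$. Hence
\[
q_t=\frac{(\eta_0-2\gamma t)(\eta_0^*+2\gamma t)}{\eta_0+\eta_0^*}
\]
is an extremal as long as both factors in the numerator are positive.
\end{example}

\subsection{Proofs} \label{sec:proofs}

\begin{proof}[Proof of Prop.~\ref{prop:momentum}]
We have $L_V=\frac12g_{jk}b^jb^k$ with $b=v+\nabla V(q)$. Along an extremal,
therefore,
\[
\dot\phi_i=\frac{\partial L_V}{\partial q^i}
=\tfrac12(\partial_ig_{jk})\,b^jb^k+\phi_j\,\partial_i(\nabla V)^j
=-\tfrac12(\partial_ig^{jk})\,\phi_j\phi_k+\phi_j\,\partial_i(\nabla V)^j,
\]
by the matrix identity $\partial_ig=-g\,(\partial_ig^{-1})\,g$. The
coefficients on the right are constant by assumption. So the momenta of all
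extremals solve one and the same polynomial differential equation on $\Rn$,
and uniqueness applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take any point of $\Omega$ and any time $s$. Let $(q,b)$ be the solution
of~\eqref{eq:el} through that point at time $s$, and \emph{define}
$(\eta,\eta^*)$ as the solution of~\eqref{eq:flows} with
$(\eta_s,\eta_s^*)=T(q_s,b_s)$. Both exist on an open interval $J\ni s$.

By Prop.~\ref{prop:lines}, the first line of~\eqref{eq:hc} says that the
extremals $\eta$ and $q$ have the same momentum. This is true at time $s$,
hence on all of $J$ by Prop.~\ref{prop:momentum}.

Now replace $V$ by $-V$, keeping $q$ and $v=\dot q$. The assumptions are
preserved, and so are the extremals, by Fact~\ref{fact:same}. The two
equations in~\eqref{eq:flows} trade places, as do the two lines
of~\eqref{eq:hc} written in terms of $v$. So the same argument, applied to
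$\eta^*$, gives the second line of~\eqref{eq:hc} on $J$.

Thus the local solution of~\eqref{eq:el} through any point of $\Omega$ stays
in $\Omega$, and $T$ maps it to the local solution of~\eqref{eq:flows}
through the image point. A path solves either system exactly when it
coincides, near each time, with the local solution through its value at that
time. Since $T$ is injective, both implications follow. The statement
for~\eqref{eq:m} follows as well, because~\eqref{eq:newton} is~\eqref{eq:el}
in the variables $(q,v)$.
\end{proof}

\begin{remark}
The hypothesis on $D^2V$, which we did not use, is in fact implied by the
others. Fix $x\in M$. By the two assumptions, the map
\[
y\mapsto \nabla V(y)-g^{-1}(y)\,DV(x)=g^{-1}(y)\big(DV(y)-DV(x)\big)
\]
is affine near $x$. It vanishes only at $y=x$, because $DV$ is injective. Its
linear part $g^{-1}(x)\,D^2V(x)$ is therefore injective. By the inverse
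function theorem, $DV$ is then a diffeomorphism onto an open set, and
\eqref{eq:hc} and~\eqref{eq:inverse} show that $T$ is a diffeomorphism between
open sets.
\end{remark}

\end{document}
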